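\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\bm{s}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dd}{\mathrm{d}}

\title{Lagrangian Equilibrium Propagation from the symmetry of one Hessian\\
\& a short route to Hamiltonian Echo Learning}
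\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian Equilibrium Propagation (LEP) obtains the gradient of a cost by comparing a free and a nudged trajectory of a physical system. Its central theorem, as stated by Pourcel, Basu, Ernoult and Gilra, holds for arbitrary boundary conditions and writes the gradient as a contrastive integral plus a boundary residual. Existing proofs differentiate the action twice along a family of solutions, then cancel the second derivatives of the trajectory that this produces.

In this work, we prove the theorem without the action. At each instant, the Euler--Lagrange equation prescribes the gradient of the Lagrangian, and the theorem is the time integral of the fact that this gradient has a symmetric Jacobian. The proof takes a few lines and needs no lemma. It differentiates the trajectory only once in the parameters, so it also holds under weaker hypotheses. The correctness of Recurrent Hamiltonian Echo Learning and its equivalence with LEP then follow by changes of variables.
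\end{abstract}

\section{Introduction}

\paragraph{Learning by contrasting two runs of a system.}
Equilibrium Propagation (EP,~\cite{SB17}) adds a small multiple $\beta$ of a cost to the energy of a system, and reads the gradient of the cost from the shift of the equilibrium. Scellier~\cite{Sce21} and Kendall~\cite{Ken21} carried this idea over to trajectories by replacing the energy with the action. Pourcel, Basu, Ernoult and Gilra~\cite{PBEG25} analysed the resulting method, \emph{Lagrangian EP} (LEP), for arbitrary boundary conditions. Their main result~\cite[Theorem~1]{PBEG25} gives the exact correction to the EP learning rule, called the \emph{boundary residual}. Each of their LEP algorithms is an instance of it.

\paragraph{The action-based proof and its limitations.}
The proof in~\cite{PBEG25} adapts the static argument of~\cite{SB17}. The shortest version we know is the independent one of Massar~\cite[Eqs.~(14)--(18)]{Mas25}. Both evaluate the action on solutions indexed by the parameters $\btheta$ and by $\beta$, and compute its two first variations by integration by parts. They then differentiate again, equate the mixed derivatives and expand the boundary terms. This produces two terms containing the mixed second derivative of the trajectory, which cancel. Neither that derivative nor the action occurs in the final formula. This raises a first question:
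\begin{center}
\textit{Can the LEP theorem be proved from first derivatives of the trajectory alone?}
\end{center}

\paragraph{Hamiltonian-based approaches.}
Hamiltonian Echo Backpropagation~\cite{LM23} and Recurrent Hamiltonian Echo Learning (RHEL,~\cite{PE25}) extract gradients from a nudged, time-reversed run. RHEL is justified in~\cite{PE25} by showing that its response to nudging solves the adjoint equation. B\"osch et al.~\cite{BGWT26} and Dauphin and Pourcel~\cite{DP26} extend this adjoint argument to other initial value problems. They single out reversibility and the self-adjointness of the linearised dynamics as the properties that make it work. The second headline result of~\cite{PBEG25} identifies RHEL with one instance of LEP, through a chain of auxiliary statements. Hence a second question:
\begin{center}
\textit{Does the same short argument yield RHEL and its equivalence with LEP?}
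\end{center}

\paragraph{Classical ingredients.}
The ideas we use come from analytical mechanics. Reading the Euler--Lagrange equation as $\dd L=\dot{\bp}\cdot\dd\bs+\bp\cdot\dd\dot{\bs}$ is Tulczyjew's point of view~\cite{Tul77}. The boundary residual is a Lagrange bracket, and deducing the conservation of such brackets from the symmetry of a Hessian is the textbook proof that Hamiltonian flows are symplectic~\cite[Section~VI.2]{HLW06}. A bilinear invariant of the same kind underlies adjoint methods~\cite{San16}. What we add is the observation that, once $\btheta$ is treated as one more coordinate, this computation is the whole LEP theorem. To our knowledge, the theorem has not been proved in this way before.

\medskip
We answer both questions positively. Theorems~1--4 below carry the same numbers as their counterparts in~\cite{PBEG25}.
\begin{itemize}
\item We prove the LEP theorem for arbitrary boundary conditions by integrating an identity that holds at each instant (Section~\ref{sec:lep}). The complete proof is Appendix~\ref{app:main}, which depends on no other result of this or any other paper on EP.
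\item We show that the mixed derivatives used by the earlier proofs need not exist for a $C^2$ Lagrangian, while the theorem still holds (Remark~\ref{rmk:example}).
\item We deduce the RHEL gradient formula without an adjoint equation (Section~\ref{sec:rhel}), and then the equivalence between RHEL and LEP (Section~\ref{sec:equiv}).
\end{itemize}

\section{Preliminaries and problem formulation}

\subsection{The learning problem}

A model has a state $\bs\in\mathbb{R}^{d_s}$, parameters $\btheta\in\mathbb{R}^{d_\theta}$ and a Lagrangian $L_0(t,\bz)$, where
\[
\bz:=(\bs,\dot{\bs},\btheta).
\]
An instantaneous cost $c(t,\bz)$ defines the objective and the augmented Lagrangian:
\[
C[\bs]:=\int_0^T c(t,\bz_t)\dt,\qquad L_\beta:=L_0+\beta c .
\]
Inputs and targets enter through the explicit dependence on $t$. In~\cite{PBEG25} the cost depends on $(t,\bs)$ only; the general case requires no extra work.

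A \emph{solution} is a $C^1$ curve on $[0,T]$ whose momentum $\bp_t$ is $C^1$ and satisfies the Euler--Lagrange equation:
\begin{equation}\label{eq:EL}
\bp_t:=\partial_{\dot{\bs}}L_\beta(t,\bz_t),\qquad \dot{\bp}_t=\partial_{\bs}L_\beta(t,\bz_t).
\end{equation}
Boundary conditions of any kind select a family of solutions $\bs^\beta(\btheta)$. We call $\bs^0$ \emph{free} and $\bs^\beta$ \emph{nudged}, and we seek the gradient of $C[\bs^0(\btheta)]$.

\subsection{Derivative conventions and regularity}

The symbol $\partial$ denotes a partial derivative, and $\nabla:=\partial_{\bz}$. The symbols $d_{\btheta}$ and $d_\beta$ denote total derivatives along the family, taken at the current $\btheta$ and at $\beta=0$. Vectors are columns, and $d_{\btheta}$ of a vector is a matrix with one column per parameter. We assume:
\begin{itemize}
\item[(A1)] $L_0$ is $C^2$ and $c$ is $C^1$. Here and below, such smoothness refers to the variables other than $t$; the functions and their derivatives are jointly continuous in all variables.
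\item[(A2)] The maps $\btheta\mapsto\bs^0(\btheta)$ and $\beta\mapsto\bs^\beta(\btheta)$, with values in $C^1([0,T])$, are differentiable at the point considered. Thus the difference quotients of $\bs_t$ and $\dot{\bs}_t$ converge uniformly in $t$.
\end{itemize}
These hypotheses are weaker than those used in~\cite[Appendix~F]{PBEG25}, where both $L_\beta$ and the map $(\btheta,\beta)\mapsto\bs^\beta(\btheta)$ are $C^2$. We do not assume that any Hessian is invertible.

\section{Lagrangian EP: from one instant to the whole trajectory}\label{sec:lep}

\subsection{The gradient formula}

\begin{theorem}[LEP for arbitrary boundary conditions]\label{thm:main}
Let $\bs^\beta(\btheta)$ be any family of solutions of~\eqref{eq:EL}, and assume \textup{(A1)} and \textup{(A2)}. Define the residual
\[
\bR_t:=\bigl(d_{\btheta}\bs^0_t\bigr)^{\!\top}d_\beta\bp^\beta_t-\bigl(d_{\btheta}\bp^0_t\bigr)^{\!\top}d_\beta\bs^\beta_t .
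\]
Then
\begin{equation}\label{eq:main}
d_{\btheta}C[\bs^0(\btheta)]=d_\beta\int_0^T\partial_{\btheta}L_\beta(t,\bz^\beta_t)\dt+\bigl[\bR_t\bigr]_0^T .
\end{equation}
More precisely, for every $t\in[0,T]$,
\begin{equation}\label{eq:local}
d_{\btheta}\,c(t,\bz^0_t)=d_\beta\,\partial_{\btheta}L_\beta(t,\bz^\beta_t)+d_t\bR_t .
\end{equation}
\end{theorem}

Since $\bp=\partial_{\dot{\bs}}L_\beta$, Equation~\eqref{eq:main} is exactly the formula of~\cite[Theorem~1]{PBEG25}.

\begin{proof}[Sketch of the proof]
Equation~\eqref{eq:EL} says that $\nabla L_\beta=(\dot{\bp},\bp,\partial_{\btheta}L_\beta)$. Differentiate this in $\beta$ and pair the result with $d_{\btheta}\bz$. Then differentiate it in $\btheta$, pair the result with $d_\beta\bz$, and subtract. The Hessian of $L_0$ drops out by symmetry, and what remains is~\eqref{eq:local}. Appendix~\ref{app:main} gives every step.
\end{proof}

\paragraph{Interpretation.}
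The residual $\bR_t$ is the symplectic pairing of the response to $\btheta$ with the response to $\beta$. If these two perturbations changed only the boundary data, the pairing would be constant in time. They also change the Lagrangian, and each contributes one source term to~\eqref{eq:local}. The two source terms are the integrands of the true gradient and of the contrastive learning rule.

\paragraph{Comparison with previous work.}
Let $A(\btheta,\beta):=\int_0^TL_\beta\dt$ be the action along the family. The proofs in~\cite{PBEG25,Mas25} first establish, at nearby values of $(\btheta,\beta)$ as well,
\begin{equation}\label{eq:old}
d_{\btheta}A=\int_0^T\partial_{\btheta}L_\beta\dt+\bigl[(d_{\btheta}\bs)^{\top}\bp\bigr]_0^T,
\qquad
d_\beta A=C+\bigl[(d_\beta\bs)^{\top}\bp\bigr]_0^T .
\end{equation}
They then differentiate each identity in the other variable. Our proof has no counterpart of this second round of differentiation. Table~\ref{tab:compare} lists what each argument uses.

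\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
& \textbf{Action-based}~\cite{PBEG25,Mas25} & \textbf{This work}\\
\midrule
Integration by parts (product rule in $t$) & twice & once\\
Differentiation of boundary terms in $\btheta$, $\beta$ & twice & none\\
Symmetry of second derivatives & of $A$ and of $\bs^\beta(\btheta)$ & of $L_0$\\
Perturbations of $\btheta$ and $\beta$ & simultaneous & one at a time\\
Dependence of trajectories on $(\btheta,\beta)$ & $C^2$ & first derivatives at a point\\
Conclusion & integrated over time & at every instant\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs of Theorem~\ref{thm:main}.}}
\label{tab:compare}
\end{table}

\begin{remark}[The mixed derivatives need not exist]\label{rmk:example}
Take $L_0=\frac12(\dot s+1)^2+\frac16|s-\theta|^3$, $c=s$ and $s_0=\dot s_0=0$. At $\theta=0$, hypotheses \textup{(A1)} and \textup{(A2)} hold, so Theorem~\ref{thm:main} applies. However, neither $d_\beta s_T$ nor $d_\beta A$ is differentiable in $\theta$ (Appendix~\ref{app:example}).
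\end{remark}

\subsection{Instantiations of LEP}

The residual vanishes at an endpoint in two evident situations. The first gives Corollaries~1 and~2 of~\cite{PBEG25}, and the second underlies the echo algorithms. Both are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Prescribed positions]\label{cor:fixed}
In Theorem~\ref{thm:main}, if the position at an endpoint is independent of $(\btheta,\beta)$, then $\bR_t=\bm0$ there. Hence no residual remains when both end positions are fixed, and only $\bR_T$ remains when the initial position and velocity are fixed.
\end{corollary}

\begin{corollary}[Shared final state]\label{cor:final}
In Theorem~\ref{thm:main}, suppose that $(\bs^\beta_T,\bp^\beta_T)=(\bs^0_T,\bp^0_T)$ for all small $\beta$. Write $(\balpha_0,\bmu_0):=(\bs^0_0,\bp^0_0)$, which may depend on $\btheta$. Then $d_{\btheta}C[\bs^0]=\lim_{\beta\to0}\Delta(\beta)$, where
\begin{equation}\label{eq:Delta}
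\begin{aligned}
\Delta(\beta):=\frac1\beta\Bigl[&\int_0^T\bigl(\partial_{\btheta}L_\beta(t,\bz^\beta_t)-\partial_{\btheta}L_0(t,\bz^0_t)\bigr)\dt\\
&+(d_{\btheta}\bmu_0)^{\top}(\bs^\beta_0-\balpha_0)-(d_{\btheta}\balpha_0)^{\top}(\bp^\beta_0-\bmu_0)\Bigr].
\end{aligned}
\end{equation}
\end{corollary}

\section{Recurrent Hamiltonian Echo Learning}\label{sec:rhel}

\subsection{Forward and echo phases}

On phase space, with $\bPhi=(\bs,\bp)$, define the linear maps
\[
\bJ(\bs,\bp):=(\bp,-\bs),\qquad \bSigma_z(\bs,\bp):=(\bs,-\bp),\qquad \bSigma_x(\bs,\bp):=(\bp,\bs).
\]
Let $H(t,\bPhi,\btheta)$ and $c(t,\bPhi)$ be $C^2$ and even in $\bp$, and put $H_\beta:=H-\beta c$. The forward and echo phases of RHEL solve, for $t\in[0,T]$,
\begin{align}
\dot{\bPhi}_t&=\bJ\,\partial_{\bPhi}H(t,\bPhi_t,\btheta), & \bPhi_0&=(\balpha_0(\btheta),\bmu_0(\btheta)),\label{eq:forward}\\
\dot{\bPhi}^e_t&=\bJ\,\partial_{\bPhi}H_\beta(T-t,\bPhi^e_t,\btheta), & \bPhi^e_0&=\bSigma_z\bPhi_T .\label{eq:echo}
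\end{align}
The argument $T-t$ means that inputs and targets are replayed backwards. The RHEL estimator is
\begin{equation}\label{eq:RHEL}
\begin{aligned}
\Delta^{\mathrm{RHEL}}(\beta):=\frac1\beta\Bigl[&-\int_0^T\bigl(\partial_{\btheta}H(T-t,\bPhi^e_t,\btheta)-\partial_{\btheta}H(t,\bPhi_t,\btheta)\bigr)\dt\\
&+(d_{\btheta}\bPhi_0)^{\top}\bSigma_x\bigl(\bPhi^e_T-\bSigma_z\bPhi_0\bigr)\Bigr].
\end{aligned}
\end{equation}

\subsection{Gradient computation}

\begin{theorem}[RHEL gradient estimator~\cite{PE25,PBEG25}]\label{thm:rhel}
Suppose that $\bPhi_0$ is differentiable in $\btheta$ and that the forward phase exists on $[0,T]$. Then the echo phase exists for small $\beta$, and
\[
d_{\btheta}\int_0^Tc(t,\bPhi_t)\dt=\lim_{\beta\to0}\Delta^{\mathrm{RHEL}}(\beta).
\]
\end{theorem}

\begin{proof}[Sketch of the proof]
Read backwards, the echo is a nudged trajectory with the same final state as the forward phase. Corollary~\ref{cor:final} then applies to the classical phase-space Lagrangian $\bp\cdot\dot{\bs}-H$~\cite[\S45]{Arn89}. See Appendix~\ref{app:rhel}.
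\end{proof}

In~\cite{PBEG25}, this theorem is imported from~\cite{PE25}. Here it is a case of Theorem~\ref{thm:main}, even when $H$ has no Legendre transform.

\section{RHEL as a final value problem of Lagrangian EP}\label{sec:equiv}

\subsection{The parametric final value problem}

We now adopt the setting of~\cite[Section~5]{PBEG25}. The Lagrangian $L_0$ and the cost $c=c(t,\bs)$ are $C^2$. The Legendre transform is well defined, meaning that $\dot{\bs}\mapsto\partial_{\dot{\bs}}L_0$ is injective with invertible Jacobian. We write $\bv(t,\bs,\bp,\btheta)$ for its inverse and set
\begin{equation}\label{eq:H}
H(t,\bs,\bp,\btheta):=\bp\cdot\bv-L_0(t,\bs,\bv,\btheta).
\end{equation}
The free solution starts from a position $\balpha_0(\btheta)$ and a velocity $\bgamma_0(\btheta)$, both differentiable, and is assumed to exist on $[0,T]$. In the \emph{Parametric Final Value Problem} (PFVP), the nudged solution is defined by
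\[
(\bs^\beta_T,\dot{\bs}^\beta_T)=(\bs^0_T,\dot{\bs}^0_T).
\]
The estimator $\Delta^{\mathrm{PFVP}}(\beta)$ of~\cite{PBEG25} is the expression~\eqref{eq:Delta} for this family.

\begin{theorem}[PFVP gradient estimator]\label{thm:pfvp}
The PFVP has a unique solution for small $\beta$, and $d_{\btheta}C[\bs^0]=\lim_{\beta\to0}\Delta^{\mathrm{PFVP}}(\beta)$.
\end{theorem}

\paragraph{Dissipative LEP.}
Theorem~\ref{thm:pfvp} allows explicit time dependence, so it applies to $e^{\zeta t}L_0$ for a fixed damping rate $\zeta$. Equation~\eqref{eq:EL} becomes
\[
\partial_{\bs}L_0-d_t\partial_{\dot{\bs}}L_0-\zeta\,\partial_{\dot{\bs}}L_0+\beta e^{-\zeta t}\partial_{\bs}c=\bm0 .
\]
The integrand of~\eqref{eq:Delta} gains the factor $e^{\zeta t}$, and the terms at $t=0$ are unchanged. This is~\cite[Theorem~5]{PBEG25}.

\subsection{Equivalence via the Legendre transform}

\begin{theorem}[LEP--RHEL equivalence]\label{thm:equiv}
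Suppose in addition that $L_0$ is even in $\dot{\bs}$. Then $H$ is $C^2$ and even in $\bp$, and the following hold.

\textbf{(1) Trajectories.} The formulas
\[
\bPhi_t=(\bs^0_t,\bp^0_t),\qquad \bPhi^e_t=(\bs^\beta_{T-t},-\bp^\beta_{T-t})
\]
define a bijection from pairs of free and nudged PFVP solutions to solutions of~\eqref{eq:forward}--\eqref{eq:echo}. The initial data correspond through $\bmu_0=\partial_{\dot{\bs}}L_0(0,\balpha_0,\bgamma_0,\btheta)$ and $\bgamma_0=\partial_{\bp}H(0,\balpha_0,\bmu_0,\btheta)$.

\textbf{(2) Gradients.} For every $\beta\neq0$ at which these trajectories exist, $\Delta^{\mathrm{PFVP}}(\beta)=\Delta^{\mathrm{RHEL}}(\beta)$.
\end{theorem}

\begin{proof}[Sketch of the proof of Theorems~\ref{thm:pfvp} and~\ref{thm:equiv}]
The differential of~\eqref{eq:H} turns~\eqref{eq:EL} into Hamilton's equations and shows that $\partial_{\btheta}H=-\partial_{\btheta}L_0$. Theorem~\ref{thm:pfvp} is then Corollary~\ref{cor:final}, and Theorem~\ref{thm:equiv} follows from the substitution $t\mapsto T-t$. See Appendix~\ref{app:equiv}.
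\end{proof}

\section{Discussion and Future Work}

\paragraph{Summary.}
(a) The LEP theorem needs only first derivatives of the trajectory. It is the integral of the identity~\eqref{eq:local}, in which boundary conditions play no part.

(b) The same theorem gives RHEL when it is applied to the phase-space Lagrangian. The equivalence of the two estimators is a change of variables.

\paragraph{Limitations and future directions.}
The learning rules above are those of~\cite{PBEG25,PE25}. Our contribution is the proof, together with the instantaneous form of the theorem and its weaker hypotheses. For initial and final value problems we verify (A2). For general boundary conditions, differentiability of the family remains a hypothesis, as it is in~\cite{PBEG25}, since a two-point problem can be degenerate. We also give no bound on the bias at finite $\beta$, which a finite-difference version of~\eqref{eq:local} might provide.

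\newpage
\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}: LEP for arbitrary boundary conditions}\label{app:main}

\begin{proof}
The claim concerns one component of $\btheta$ at a time, so we freeze the others and take $\theta$ scalar. Fix $t$ and put $\bg:=(\dot{\bp},\bp,\partial_\theta L_\beta)$. Equation~\eqref{eq:EL} says that, along every solution,
\begin{equation}\label{eq:g}
\bg=\nabla L_0(t,\bz)+\beta\,\nabla c(t,\bz).
\end{equation}
Let $\bM$ be the Hessian of $L_0$ in $\bz$ on the free trajectory. Differentiating~\eqref{eq:g} at $\beta=0$ gives $d_\theta\bg=\bM\,d_\theta\bz$ and $d_\beta\bg=\bM\,d_\beta\bz+\nabla c$. Since $\bM$ is symmetric,
\[
d_\theta\bz\cdot d_\beta\bg-d_\theta\bg\cdot d_\beta\bz=d_\theta\bz\cdot\nabla c=d_\theta c .
\]
Now $d_\theta\bz=(d_\theta\bs,d_\theta\dot{\bs},1)$ and $d_\beta\bz=(d_\beta\bs,d_\beta\dot{\bs},0)$, so the left-hand side equals
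\[
\underbrace{d_\theta\bs\cdot d_\beta\dot{\bp}+d_\theta\dot{\bs}\cdot d_\beta\bp-d_\theta\dot{\bp}\cdot d_\beta\bs-d_\theta\bp\cdot d_\beta\dot{\bs}}_{=\;d_t\bR_t\text{ by the product rule}}\;+\;d_\beta\,\partial_\theta L_\beta .
\]
This is~\eqref{eq:local}, and its integral over $[0,T]$ is~\eqref{eq:main}.

It remains to justify exchanging $d_\theta$ and $d_\beta$ with time derivatives and integrals. By (A2), the difference quotients of $\bz$ converge uniformly in $t$. By (A1) and the mean value theorem, so do those of $c(t,\bz)$ and $\nabla L_0(t,\bz)$. So do those of $\beta\nabla c$, which equal $\bm0$ in $\theta$ and $\nabla c(t,\bz^\beta_t)$ in $\beta$. By~\eqref{eq:g}, so do those of $\bg$. Uniform limits pass under $\int_0^T$. They also pass under the integrals in $\bs_t=\bs_0+\int_0^t\dot{\bs}$ and $\bp_t=\bp_0+\int_0^t\dot{\bp}$, so $d_\theta$ and $d_\beta$ commute with $d_t$ on $\bs$ and $\bp$.
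\end{proof}

\section{Proof of Corollaries~\ref{cor:fixed} and~\ref{cor:final}}\label{app:cor}

\begin{proof}
Where the position is prescribed, $d_{\btheta}\bs_t$ and $d_\beta\bs_t$ vanish, and so does $\bR_t$. This is Corollary~\ref{cor:fixed}.

If the final state is shared, $d_\beta\bs_T$ and $d_\beta\bp_T$ vanish, so $\bR_T=\bm0$ and
\[
[\bR_t]_0^T=(d_{\btheta}\bmu_0)^{\top}d_\beta\bs^\beta_0-(d_{\btheta}\balpha_0)^{\top}d_\beta\bp^\beta_0 .
\]
Writing each $d_\beta$ in~\eqref{eq:main} as a limit of difference quotients gives Corollary~\ref{cor:final}.
\end{proof}

\section{Preparatory results for the echo algorithms}\label{app:prep}

\paragraph{Smooth dependence.}
We use the following standard theorem~\cite[Chapter~V, Theorems~2.1 and~3.1]{Har64}. Let $f(t,y,\lambda)$ be continuous, with continuous first derivatives in $(y,\lambda)$, and suppose that $\dot y=f(t,y,\lambda_0)$ has a solution on $[0,T]$. Then, for nearby $\lambda$ and nearby data at $t=0$ (or at $t=T$), there is a unique solution on $[0,T]$, and it is $C^1$ jointly in $t$, the data and $\lambda$.

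By the equation itself, $\dot y$ then also has continuous derivatives in the data and in $\lambda$. Such families therefore satisfy (A2) whenever their data depend differentiably on the parameters.

\begin{lemma}[The echo read backwards]\label{lem:echo}
In the setting of Section~\ref{sec:rhel}, put $\bPsi^\beta_t=(\bs^\beta_t,\bp^\beta_t):=\bSigma_z\bPhi^e_{T-t}$. Then~\eqref{eq:echo} is equivalent to
\begin{equation}\label{eq:ham}
\dot{\bs}^\beta_t=\partial_{\bp}H_\beta(t,\bPsi^\beta_t,\btheta),\qquad
\dot{\bp}^\beta_t=-\partial_{\bs}H_\beta(t,\bPsi^\beta_t,\btheta),\qquad
\bPsi^\beta_T=\bPhi_T .
\end{equation}
Moreover, $\bPsi^0=\bPhi$, and $\Delta^{\mathrm{RHEL}}(\beta)$ is the expression~\eqref{eq:Delta} with $-\partial_{\btheta}H$ in place of $\partial_{\btheta}L_\beta$ and $\partial_{\btheta}L_0$.
\end{lemma}

\begin{proof}
The substitution changes the signs of $\bp$ and $\dot{\bs}$, and preserves those of $\bs$ and $\dot{\bp}$. Since $H_\beta$ is even in $\bp$, the derivative $\partial_{\bp}H_\beta$ is odd, while $\partial_{\bs}H_\beta$ and $\partial_{\btheta}H$ are even. This gives~\eqref{eq:ham}, and $\bPsi^0=\bPhi$ follows by uniqueness. It also gives
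\[
\int_0^T\partial_{\btheta}H(T-t,\bPhi^e_t,\btheta)\dt=\int_0^T\partial_{\btheta}H(t,\bPsi^\beta_t,\btheta)\dt .
\]
Finally, $\bSigma_x(\bPhi^e_T-\bSigma_z\bPhi_0)=\bigl(-(\bp^\beta_0-\bmu_0),\,\bs^\beta_0-\balpha_0\bigr)$. Multiplying by $(d_{\btheta}\bPhi_0)^{\top}$ yields the second line of~\eqref{eq:Delta}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rhel}: RHEL gradient estimator}\label{app:rhel}

\begin{proof}
By smooth dependence, $\bPsi^\beta$ exists for small $\beta$, and the family formed by $\bPhi(\btheta)$ and $\bPsi^\beta$ satisfies (A2). Regard $\bPhi=(\bs,\bp)$ as the position variable of the Lagrangian
\[
\widetilde L_\beta:=\bp\cdot\dot{\bs}-H(t,\bPhi,\btheta)+\beta c(t,\bPhi).
\]
Its conjugate momentum is $(\bp,\bm0)$. Its Euler--Lagrange equations are $\dot{\bp}=-\partial_{\bs}H_\beta$ and $\bm0=\dot{\bs}-\partial_{\bp}H_\beta$, which are those of~\eqref{eq:ham}. The final state is shared, so Corollary~\ref{cor:final} applies. We have $\partial_{\btheta}\widetilde L_\beta=-\partial_{\btheta}H$, and the zero block of the momentum contributes nothing to the boundary terms. By Lemma~\ref{lem:echo}, the resulting estimator is $\Delta^{\mathrm{RHEL}}(\beta)$.
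\end{proof}

\section{Proof of Theorems~\ref{thm:pfvp} and~\ref{thm:equiv}: PFVP and its equivalence with RHEL}\label{app:equiv}

\begin{proof}
\textbf{Step 1: Legendre transform.}
By the implicit function theorem, $\bv$ is $C^1$. In the differential of~\eqref{eq:H} at fixed $t$, the coefficient of $\dd\bv$ is $\bp-\partial_{\dot{\bs}}L_0=\bm0$. Hence
\begin{equation}\label{eq:dH}
\partial_{\bp}H=\bv,\qquad \partial_{\bs}H=-\partial_{\bs}L_0,\qquad \partial_{\btheta}H=-\partial_{\btheta}L_0 .
\end{equation}
The right-hand sides are $C^1$, so $H$ is $C^2$. Since $c$ depends only on $(t,\bs)$, the equation $\dot{\bs}=\partial_{\bp}H_\beta$ is equivalent to $\bp=\partial_{\dot{\bs}}L_\beta$. Given this, $\dot{\bp}=-\partial_{\bs}H_\beta$ is equivalent to $\dot{\bp}=\partial_{\bs}L_\beta$. The bijection $(\bs,\dot{\bs})\leftrightarrow(\bs,\bp)$ does not depend on $\beta$. It therefore turns the free problem into~\eqref{eq:forward} and the nudged PFVP into~\eqref{eq:ham}, and conversely.

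\textbf{Step 2: Theorem~\ref{thm:pfvp}.}
Smooth dependence, applied to~\eqref{eq:forward} and~\eqref{eq:ham}, gives existence, uniqueness and (A2). The final position and momentum are shared, so Corollary~\ref{cor:final} gives the limit.

\textbf{Step 3: Theorem~\ref{thm:equiv}.}
If $L_0$ is even in $\dot{\bs}$, then $\partial_{\dot{\bs}}L_0$ and its inverse $\bv$ are odd, so $H$ is even in $\bp$. Composing the bijection of Step~1 with that of Lemma~\ref{lem:echo} proves part~(1). By~\eqref{eq:dH}, we have $\partial_{\btheta}L_\beta=\partial_{\btheta}L_0=-\partial_{\btheta}H$, so the last assertion of Lemma~\ref{lem:echo} is part~(2).
\end{proof}

\noindent\textit{Note (Local Legendre transform).} If only the invertibility of $\partial^2_{\dot{\bs},\dot{\bs}}L_0$ is assumed, take for $\bv$ and $H$ the branches defined near the free trajectory, and run the echo with the mirrored branch $H(t,\bs,-\bp,\btheta)$. The same proof then applies for small $\beta$.

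\section{Proof of Remark~\ref{rmk:example}: the mixed derivatives need not exist}\label{app:example}

\begin{proof}
The function $u\mapsto|u|^3$ is $C^2$, so (A1) holds. The equation of motion is
\[
\ddot s=\tfrac12(s-\theta)\,|s-\theta|+\beta ,
\]
and its solution at $\theta=\beta=0$ is $s\equiv0$. Smooth dependence gives (A2), and also $s^0_t=O(\theta)$ uniformly in $t$. The equation improves this to $s^0_t=O(\theta^2)$ and $\dot s^0_t=O(\theta^2)$.

The response $\eta:=d_\beta s$ solves $\ddot\eta=|s^0-\theta|\,\eta+1$ with zero initial data. Therefore
\[
\eta_T=\tfrac12T^2+\tfrac1{24}|\theta|\,T^4+O(\theta^2),
\]
which is not differentiable at $\theta=0$. Finally, the first variation formula~\eqref{eq:old} gives
\[
d_\beta A=C[s^0]+(1+\dot s^0_T)\,\eta_T=\eta_T+O(\theta^2),
\]
which is not differentiable there either.
\end{proof}

\end{document}
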